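\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{\mathrm{St}}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\expm}{\mathrm{expm}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vt}{\vartheta}

\title{Sharp Dimension-Free Rates for Linearized Riemannian\\ Coordinate Descent on Matrix Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linearized Riemannian coordinate descent (RCDlin) evaluates one Euclidean gradient per epoch and reuses it for many cheap feasible updates. Han, Jawanpuria and Mishra proved that $K$ cyclic epochs over $m$ coordinates reduce the squared gradient norm to $O(m^2/K)$, assuming that the reused coordinate derivatives stay within positive multiples of the true ones. We remove both this assumption and the factor $m^2$. On the Stiefel, Grassmann, hyperbolic and symplectic manifolds, cyclic RCDlin has the $O(1/K)$ rate of Riemannian gradient descent, in every coordinate order. On the Stiefel manifold we also determine the worst-case constant up to a universal factor. It is $L+\sum_j\gamma_j/j$, where $L$ bounds the Euclidean curvature of the objective and $\gamma_j$ bounds the $j$-th singular value of its gradient. The same framework removes the assumption for randomized RCDlin, and reduces $m^2$ to $\log m$ for cyclic descent with exact coordinate derivatives.
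\end{abstract}

\section{Introduction}

This paper studies coordinate methods for the problem
\begin{equation}\label{eq:problem}
\min_{X\in\R^{n\times p}} f(X)\qquad\text{s.t.}\quad X\in\M,
\end{equation}
where $\M$ is a matrix manifold. Orthogonality constraints, as in principal component analysis, are the leading example. Hyperbolic and symplectic constraints have the same quadratic form. Riemannian gradient descent \cite{AMS} solves \eqref{eq:problem} by retracting a full gradient step, and within $K$ steps it finds a point with squared gradient norm $O(1/K)$ \cite{BAC}.

Coordinate descent (CD) replaces the retraction by elementary moves, such as the Givens rotation of two rows or columns \cite{SC,MA,GH}. Han, Jawanpuria and Mishra \cite{HJM} constructed such moves on many manifolds and proposed two algorithms. RCD uses the current gradient in each move, whereas RCDlin keeps one gradient for a whole epoch. Cyclic selection outperforms random selection in their experiments, but its guarantee is weak in two respects. First, the cyclic bounds \cite[Theorems 4.2 and 4.3]{HJM} contain the factor $m^2$, where $m$ is the number of coordinates. On the Stiefel manifold this factor has order $n^4$. Second, the analysis of RCDlin assumes a \emph{sign condition} on the trajectory, which can fail for arbitrarily small stepsizes (Remark~\ref{rem:sign}).

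We address both points by treating an epoch as a single map. Our contributions are as follows; see also Table~\ref{tab}.
\begin{itemize}
\item We prove that cyclic RCDlin converges at a rate with no factor of $m$ and without the sign condition (Theorem~\ref{thm:main}). The order is arbitrary and may change between epochs.
\item We prove a matching lower bound on the Stiefel manifold, for every fixed order, every constant stepsize and every bound on the singular values of the gradient (Theorem~\ref{thm:lower}). The Matsaev norm $\sum_j\sigma_j(\nabla f)/j$ is exactly the norm that governs the rate.
\item We remove the sign condition for randomized RCDlin (Theorem~\ref{thm:random}), and replace $m^2$ by $\log m$ for cyclic RCD (Theorem~\ref{thm:rcd}).
\end{itemize}
The theorems of \cite{HJM} are stated for abstract bases and intrinsic smoothness constants. Ours concern the concrete bases constructed there, and use ambient smoothness constants.

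\begin{table}[t]
\centering
\caption{The factor multiplying $1/K$ in the bound on the squared gradient norm after $K$ epochs on the Stiefel manifold, when $\|\nabla f\|_F$, the Lipschitz constant of $\nabla f$ and the initial gap are $O(1)$. Here $m=n(n-1)/2$, and $S$ is the epoch length.}
\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Algorithm & Han et al.\ \cite{HJM} & This paper\\
\midrule
Cyclic RCDlin & $m^2$, under the sign condition & $1$\\
Randomized RCDlin, $S\le m$ & $m/S$, under the sign condition & $m/S$\\
Cyclic RCD & $m^2$ & $\log m$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\textbf{Manifolds and coordinates.}
By a \emph{quadratic manifold} we mean $\M=\{X\in\R^{n\times p}:X^\top JX=J'\}$, where $J,J'$ are signed permutation matrices and $J^\top=-\epsilon J$ with $\epsilon\in\{-1,1\}$. The Stiefel manifold $\St(n,p)$ has $J=I_n$ and $J'=I_p$. The hyperbolic manifold has $J=\mathrm{diag}(-1,1,\dots,1)$ and $J'=-I_p$. For the symplectic manifold, $J$ and $J'$ are the standard symplectic forms. Problems on the Grassmann manifold are treated as invariant problems on $\St(n,p)$, so every Stiefel result below applies to them.

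In all these cases the basis and the update of \cite{HJM} are
\[
B_\ell(X)=Z_\ell X,\qquad \mathrm{Retr}_X(tB_\ell)=\expm(tZ_\ell)X,\qquad Z_{(i,j)}=(e_ie_j^\top+\epsilon e_je_i^\top)J .
\]
The index set $\I$ consists of the pairs $i<j$ if $\epsilon=-1$, and $i\le j$ if $\epsilon=1$. We put $m=|\I|$ and collect the coordinate derivatives in the vector
\[
\vt(X)=\big(\ip{\nabla f(X)}{B_\ell(X)}\big)_{\ell\in\I}.
\]

\textbf{Related works.} Appendix~\ref{app:related} compares our results with earlier analyses and identifies the classical tools that we use.

\textbf{Notations.}
We write $\ip{\cdot}{\cdot}$ for the Euclidean inner product and $\|\cdot\|$ for the Euclidean norm of a vector. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The entrywise absolute value is $|A|$, and inequalities between matrices are entrywise. With singular values in decreasing order, the \emph{Matsaev norm} is
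\begin{equation}\label{eq:matsaev}
\|A\|_\omega:=\sum_{j}\frac{\sigma_j(A)}{j}\ \le\ \min\Big\{\frac{\pi}{\sqrt6}\|A\|_F,\ (1+\ln p)\|A\|_2\Big\}\qquad(\mathrm{rank}\,A\le p).
\end{equation}
The Riemannian gradient $\grad f$ is taken in the induced Euclidean metric.

\section{A Framework for Coordinate Sweeps}\label{sec:framework}

A \emph{sweep} consists of distinct indices $\ell_0,\dots,\ell_{S-1}$, a vector of angles $t=(t_0,\dots,t_{S-1})$, and the points $X^{s+1}=\mathrm{Retr}_{X^s}(t_sB_{\ell_s}(X^s))$. Applying the triangle inequality to the individual moves controls a sweep by $\sum_s|t_s|$, which loses powers of $m$. We control it by $\|t\|$.

\subsection{Sweeps on quadratic manifolds}

The matrices $Z_\ell$ have disjoint supports, and $\|Z_\ell\|_F\le\|Z_\ell\|_*=2$. Hence, for all $A,Y\in\R^{n\times p}$,
\begin{gather}
\sum_{\ell\in\I}\ip{A}{Z_\ell Y}^2\le4\|AY^\top\|_F^2,\label{eq:bessel}\\
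\|\expm(uZ_\ell)-I-uZ_\ell\|_*\le e^{2|u|}-1-2|u|\le\tfrac52u^2\qquad(|u|\le\tfrac14).\label{eq:rem}
\end{gather}
On $\St(n,p)$, the constant $4$ in \eqref{eq:bessel} can be replaced by $2$. We state all rates for $\|\vt\|$, which is justified by the following lemma.

\begin{lemma}\label{lem:grad}
On a quadratic manifold, $\|\grad f(X)\|_F\le\|X\|_2\|\vt(X)\|$. On $\St(n,p)$,
\[
\|\grad f(X)\|_F^2\le\|\vt(X)\|^2\le2\|\grad f(X)\|_F^2 .
\]
\end{lemma}

For other metrics and bases, the squared gradient norm is at most $(c_b/c_p)\|\vt\|^2$, with the basis constants of \cite[Assumption F.1]{HJM}. The bounds of \cite{HJM} contain this factor as well.

Although RCDlin freezes the gradient, its coordinate derivatives change during an epoch because the basis moves. For a fixed matrix $A$, we measure this change by the \emph{drift}
\[
d(A)=\big(\ip{A}{Z_{\ell_s}(X^s-X^0)}\big)_{0\le s<S}.
\]
Each entry of $d(A)$ is read at a different time, so \eqref{eq:bessel} does not apply. Our key estimate shows that the only price is a change of matrix norm.

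\begin{proposition}\label{prop:sweep}
Consider a sweep on a quadratic manifold with $\|t\|\le\frac14$. For every $A\in\R^{n\times p}$,
\begin{enumerate}
\item[(i)] $\|X^s-X^0\|_F\le4\|X^0\|_2\|t\|$ for all $s\le S$;
\item[(ii)] $\|d(A)\|\le8\|A(X^0)^\top\|_\omega\|t\|$;
\item[(iii)] $\ip{A}{X^S-X^0}\le\sum_st_s\ip{A}{Z_{\ell_s}X^s}+5\|A(X^0)^\top\|_2\|t\|^2$.
\end{enumerate}
\end{proposition}

The drift does not depend on the last angle, so that angle may be replaced by zero when applying (ii).

\subsection{Long sweeps on Stiefel and Grassmann manifolds}

Under orthogonality constraints we can allow much larger angles, at a cost that is polylogarithmic in $p$ and independent of $n$. Put $h=\lceil\log_2(16p+1)\rceil$.

\begin{proposition}\label{prop:long}
Every sweep on $\St(n,p)$ satisfies $\|X^S-X^0\|_F\le4h\|t\|$. If $\|t\|^2\le p$, then also $\|d(A)\|\le8h^2\|A\|_2\|t\|$ for every $A$.
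\end{proposition}

\subsection{Sweeps on manifolds with constant bases}

The other bases proposed in \cite[Table 1]{HJM} do not depend on $X$, so there is no drift. For factorized positive semidefinite matrices, a cyclic epoch of RCDlin is exactly a gradient step on the factor. For the doubly stochastic and multinomial manifolds, $B_\ell$ is $(e_i-e_{i+1})(e_j-e_{j+1})^\top$ and $e_i(e_j-e_{j+1})^\top$, respectively. A move multiplies each entry $[X]_{ab}$ by $\exp(t[B_\ell]_{ab}/[X]_{ab})$. It then rescales the affected $2\times2$ block to its previous row and column sums, or the affected $1\times2$ block to its previous sum.

\begin{proposition}\label{prop:flat}
On these two manifolds, a sweep with $\max_s|t_s|\le\frac1{12}\min_{a,b}[X^0]_{ab}$ satisfies $X^S-X^0=\sum_sc_st_sB_{\ell_s}$ with $c_s\in[\frac12,\frac32]$, and $\|X^S-X^0\|_F\le6\|t\|$.
\end{proposition}

\section{Algorithms and Analysis}\label{sec:analysis}

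\textbf{RCD and RCDlin.}
We recall \cite[Algorithm 1]{HJM}. Epoch $k$ starts at $X_k^0=X_k$. For $s=0,\dots,S-1$ it selects an index $\ell_s$ and sets
\[
X_k^{s+1}=\mathrm{Retr}_{X_k^s}\big(-\eta_k\theta_sB_{\ell_s}(X_k^s)\big),\qquad
\theta_s=\begin{cases}
\ip{\nabla f(X_k^s)}{B_{\ell_s}(X_k^s)}&\text{for RCD},\\
\ip{\nabla f(X_k)}{B_{\ell_s}(X_k^s)}&\text{for RCDlin}.
\end{cases}
\]
Then $X_{k+1}=X_k^S$. We call the algorithm \emph{cyclic} if every epoch visits every index exactly once, in any order. We call it \emph{randomized} if the indices are independent and uniform.

\begin{assumption}\label{ass}
All iterates lie in a set $\X\subseteq\M$ on which $f\ge f^*$ and, for some $L\ge0$,
\[
f(Y)\le f(X)+\ip{\nabla f(X)}{Y-X}+\tfrac L2\|Y-X\|_F^2\qquad(X,Y\in\X).
\]
\end{assumption}

Put $\Delta_0=f(X_0)-f^*$. Let $R,\gamma,\rho,\Lambda$ be positive constants such that, on $\X$,
\[
\|X\|_2\le R,\qquad\|\nabla f(X)\|_2\le\gamma,\qquad\|\vt(X)\|\le\rho,\qquad L\|X\|_2^2+\|\nabla f(X)X^\top\|_\omega\le\Lambda .
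\]
On a noncompact manifold, $\X$ plays the role of the compact neighbourhood in \cite{HJM}. On $\St(n,p)$ we can take $\X=\M$ and $R=1$, so the results are global, and $\|\nabla f(X)X^\top\|_\omega=\|\nabla f(X)\|_\omega$.

\begin{remark}\label{rem:sign}
The sign condition of \cite[Theorem 4.3]{HJM} requires $\omega_0\bar\theta_s^2\le\theta_s\bar\theta_s\le\omega_1\bar\theta_s^2$, where $\bar\theta_s=\vt_{\ell_s}(X_k^s)$ and $\omega_0,\omega_1>0$. Take $f(x)=x_2+x_2x_3$ on the sphere in $\R^3$, start at $e_1$, and visit $(1,2)$ and then $(1,3)$. The first move leads to $(\cos\eta,-\sin\eta,0)$. At the second move, $\theta_1=0$ and $\bar\theta_1=\sin\eta\cos\eta$. The condition therefore fails for every $\eta\in(0,\pi/2)$.
\end{remark}

\subsection*{Convergence and complexity}

\textbf{On RCDlin.} Our main result says that one epoch makes as much progress as one full gradient step, up to a constant.

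\begin{theorem}[Cyclic RCDlin]\label{thm:main}
Let $\M$ be a quadratic manifold and let Assumption~\ref{ass} hold. Suppose that epoch $k$ of RCDlin visits each index of a set $\I_k\subseteq\I$ once, in any order. Suppose also that
\[
\eta_k\le\frac1{16(\Lambda+\|\vt(X_k)\|)},\qquad\text{or that}\qquad \M=\St(n,p)\ \text{ and }\ \eta_k\le\frac1{16h^2(L+\gamma)} .
\]
Then
\begin{equation}\label{eq:descent}
f(X_{k+1})\le f(X_k)-\frac{2\eta_k}9\sum_{\ell\in\I_k}\vt_\ell(X_k)^2 .
\end{equation}
Consequently, for cyclic RCDlin, $\min_{k<K}\|\vt(X_k)\|^2$ is at most
\begin{enumerate}
\item[(a)] $72(\Lambda+\rho)\Delta_0/K$, with the constant stepsize $\eta=1/(16(\Lambda+\rho))$;
\item[(b)] $\max\{144\Lambda\Delta_0/K,\ (144\Delta_0/K)^2\}$, with $\eta_k=1/(16(\Lambda+\|\vt(X_k)\|))$;
\item[(c)] $72h^2(L+\gamma)\Delta_0/K$ on $\St(n,p)$, with the constant stepsize $\eta=1/(16h^2(L+\gamma))$.
\end{enumerate}
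\end{theorem}

For example, suppose that $\|\nabla f\|_F\le C_0$ on $\St(n,p)$ and that $\nabla f$ is $C_1$-Lipschitz on its convex hull. These are the usual constants in the analysis of gradient methods on this manifold \cite{BAC,HPT}. By \eqref{eq:matsaev} and \eqref{eq:bessel} we can take $\Lambda+\rho=C_1+3C_0$, and (a) gives
\[
\min_{k<K}\|\grad f(X_k)\|_F^2\le\frac{72(C_1+3C_0)\Delta_0}{K}\qquad\text{for all $n$, $p$ and $K$.}
\]

\begin{remark}\label{rem:flat}
Inequality \eqref{eq:descent} also holds on the doubly stochastic and multinomial manifolds, provided that $72L\eta_k\le1$ and $12\eta_k\|\vt(X_k)\|_\infty\le\min_{a,b}[X_k]_{ab}$. Indeed, there $t_s=-\eta_k\vt_{\ell_s}(X_k)$, so Proposition~\ref{prop:flat} and Assumption~\ref{ass} bound the change in $f$ by $(-\frac12\eta_k+18L\eta_k^2)\sum_{\ell\in\I_k}\vt_\ell(X_k)^2$.
\end{remark}

Taking expectations in \eqref{eq:descent} covers sampling without replacement. Independent sampling repeats indices and needs a separate argument.

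\begin{theorem}[Randomized RCDlin]\label{thm:random}
Let $\M$ be a quadratic manifold and let Assumption~\ref{ass} hold. For any $S\ge1$, put $\beta=\max\{1,S/m\}$ and $\eta=1/(50\beta(LR^2+\gamma R))$. Then randomized RCDlin satisfies
\[
\min_{k<K}\E\|\vt(X_k)\|^2\le200\max\Big\{1,\frac mS\Big\}\frac{(LR^2+\gamma R)\Delta_0}{K}.
\]
\end{theorem}

\textbf{On RCD.} When the gradient is refreshed at every move, we also have to control its variation within an epoch. This costs one logarithm.

\begin{theorem}[Cyclic RCD]\label{thm:rcd}
Let $\M$ be a quadratic manifold, let Assumption~\ref{ass} hold, and suppose that $\|\vt(X)-\vt(Y)\|\le L_\vt\|X-Y\|_F$ on $\X$. Put $\Lambda'=L_\vt R\lceil\log_2m\rceil$ and $\eta=1/(26(\Lambda+\Lambda'+\rho))$. Then cyclic RCD satisfies
\[
\min_{k<K}\|\vt(X_k)\|^2\le\frac{117(\Lambda+\Lambda'+\rho)\Delta_0}K .
\]
\end{theorem}

In the Stiefel example above, one can take $L_\vt=\sqrt2(C_1+\gamma)$.

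\textbf{On sharpness.}
Fix $L\ge0$ and $\gamma_1\ge\dots\ge\gamma_p>0$. Let $\mathcal C$ be the class of continuously differentiable functions that satisfy Assumption~\ref{ass} with $\X=\St(n,p)$ and have $\sigma_j(\nabla f(X))\le\gamma_j$ for all $j$ and all $X\in\St(n,p)$. On this class, Theorem~\ref{thm:main} applies with
\[
\Lambda=L+\sum_{j=1}^p\frac{\gamma_j}j .
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge2$ and $1\le p\le n$. Fix an order of $\I$, used in every epoch. Fix a stepsize rule $\eta_k=\eta(\|\vt(X_k)\|)$, where $\eta:[0,\infty)\to(0,\infty)$ is continuous. For every sufficiently large $K$, there are $f\in\mathcal C$ and $X_0$ with $\Delta_0=f(X_0)-\min_{\St(n,p)}f>0$ such that cyclic RCDlin and cyclic RCD both satisfy
\[
\min_{k<K}\|\vt(X_k)\|^2\ge\frac{\Lambda\Delta_0}{300K}.
\]
\end{theorem}

The admissible rules include all constant stepsizes and the rule of Theorem~\ref{thm:main}(b). Thus the leading term in (b) is optimal up to a universal factor. If only $\|\nabla f\|_2\le\gamma$ is known, the worst-case constant of cyclic RCDlin is $\Theta(L+\gamma\log(2p))$. Randomized RCDlin with $S=m$ achieves $O(L+\gamma)$.

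\textbf{Complexity analysis.}
Let $\mathcal F$ be the cost of one gradient. A cyclic epoch of RCDlin on a quadratic manifold costs $O(\mathcal F+n^2p)$, including the evaluation of $\|\vt(X_k)\|$. In the normalization of Table~\ref{tab}, gradient norm $\varepsilon$ is therefore reached at cost $O((\mathcal F+n^2p)\varepsilon^{-2})$. The bound of \cite{HJM} is larger by a factor of order $n^4$. When $p$ is proportional to $n$, our cost matches that of Riemannian gradient descent. When $p\ll n$, the gradient counts still match, but a sweep costs more than a QR retraction.

\section{Conclusion}

A cyclic sweep with one frozen gradient has the convergence guarantee of a full Riemannian gradient step. On the Stiefel manifold, the cost of the moving basis is the Matsaev norm of the gradient, and this cost is unavoidable. We leave two questions open: whether the factor $h^2$ in Theorem~\ref{thm:main}(c) can be reduced to $h$ for a constant stepsize and arbitrary initial points, and whether Theorem~\ref{thm:rcd} is sharp when $p\ll n$.

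\begin{thebibliography}{99}\small
\bibitem{AMS} P.-A. Absil, R. Mahony and R. Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.
\bibitem{BT} A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM J. Optim.}, 23(4), 2013.
\bibitem{BAC} N. Boumal, P.-A. Absil and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. \emph{IMA J. Numer. Anal.}, 39(1), 2019.
\bibitem{GK} I. C. Gohberg and M. G. Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. AMS, 1970.
\bibitem{GH} D. H. Gutman and N. Ho-Nguyen. Coordinate descent without coordinates: Tangent subspace descent on Riemannian manifolds. \emph{Math. Oper. Res.}, 48(1), 2023. arXiv:1912.10627.
\bibitem{HJM} A. Han, P. Jawanpuria and B. Mishra. Riemannian coordinate descent algorithms on matrix manifolds. \emph{ICML}, 2024. arXiv:2406.02225.
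\bibitem{HPT} A. Han, P.-L. Poirion and A. Takeda. Efficient optimization with orthogonality constraint: a randomized Riemannian submanifold method. \emph{ICML}, 2025. arXiv:2505.12378.
\bibitem{KS} B. S. Kashin and A. A. Saakyan. \emph{Orthogonal Series}. AMS, 1989.
\bibitem{MA} E. Massart and V. Abrol. Coordinate descent on the orthogonal group for recurrent neural network training. \emph{AAAI}, 2022.
\bibitem{Os} P. Oswald. On the convergence rate of SOR: A worst case estimate. \emph{Computing}, 52(3):245--255, 1994.
\bibitem{OZ} P. Oswald and W. Zhou. Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. \emph{Linear Algebra Appl.}, 478:131--161, 2015.
\bibitem{SC} U. Shalit and G. Chechik. Coordinate-descent for learning orthogonal matrices through Givens rotations. \emph{ICML}, 2014.
\bibitem{SH} R. Sun and M. Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. \emph{NeurIPS}, 2015.
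\bibitem{SY} R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Math. Program.}, 185, 2021.
\bibitem{Xu} X. Xu. Givens rotations for Stiefel manifold optimization. arXiv:2612.00854, 2026.
\bibitem{Yuan} G. Yuan. A block coordinate descent method for nonsmooth composite optimization under orthogonality constraints. arXiv:2304.03641.
\end{thebibliography}

\appendix

\section{A review of related analyses}\label{app:related}

\paragraph{CD on manifolds.}
The algorithms, bases and retractions studied here are those of \cite{HJM}, which is the closest work. Gutman and Ho-Nguyen \cite{GH} analyze deterministic tangent subspace descent. Their sufficient decrease estimate loses a factor that grows with the number of subspaces, as does the Euclidean analysis of \cite{BT}. Han, Poirion and Takeda \cite{HPT} rotate several rows at once, and the constant in their deterministic result (Theorem 5.11 there) involves the square of the number of inner steps. Yuan \cite{Yuan} treats nonsmooth objectives using a block notion of stationarity. Xu \cite{Xu} proves stationarity of the limit points of cyclic Givens descent with exact line search for least squares, and studies its speed numerically. We know of no earlier bound for cyclic RCDlin that is free of $m$ or of the sign condition.

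\paragraph{Euclidean cyclic methods.}
Triangular truncation is known to produce logarithmic factors for quadratic objectives \cite{Os,SH}. Oswald \cite{Os} showed that such a factor is necessary for SOR, and Oswald and Zhou \cite{OZ} replaced the logarithm of the dimension by that of the rank. Our lower bound uses the same mechanism as \cite{Os}, with the quadratic form supplied by the curvature of the constraint. The polynomial gap of \cite{SY} is relative to randomized CD with coordinatewise stepsizes, and does not conflict with our comparison to gradient descent.

\paragraph{Classical tools.}
The bound for triangular truncation by $\|\cdot\|_\omega$ goes back to Matsaev, Gohberg and Krein \cite{GK}. Lemma~\ref{lem:path} is a consequence for paths of bounded variation, and we include a proof by the standard splitting of a Volterra kernel. Lemma~\ref{lem:dyadic} is the dyadic argument of Rademacher and Menshov \cite{KS}. The new step is to combine these tools with an entrywise majorant for a noncommuting product of exponentials, which controls all orders of the product at once.

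\section{Proofs for Section~\ref{sec:framework}}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:path}
Let $y^0=0,y^1,\dots,y^S\in\R^n$, and put $v_c=\sum_{s<S}|y_c^{s+1}-y_c^s|$. For every $M\in\R^{n\times n}$ and all times $s(1),\dots,s(n)\in\{0,\dots,S\}$,
\[
\sum_{a=1}^n[My^{s(a)}]_a^2\le\|M\|_\omega^2\|v\|^2 .
\]
\end{lemma}

\begin{proof}
For each $c$ with $v_c>0$, draw a time $\tau_c$ that equals $s$ with probability $|y_c^{s+1}-y_c^s|/v_c$. Let $w_c$ be $v_c$ times the sign of the chosen increment. If $v_c=0$, put $w_c=\tau_c=0$. Then $\|w\|=\|v\|$ and $y_c^s=\E[w_c\mathbf 1\{\tau_c<s\}]$. By convexity of the norm and duality, it suffices to prove, for fixed times $\tau_c$ and unit vectors $u,w$, that
\[
\ip MN\le\|M\|_\omega,\qquad\text{where }[N]_{ac}=u_aw_c\mathbf 1\{\tau_c<s(a)\}.
\]
Von Neumann's trace inequality gives $\ip MN\le\sum_j\sigma_j(M)\sigma_j(N)$. It remains to show that $\sigma_j(N)\le1/j$.

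List the $n$ row labels and the $n$ column labels together by increasing time, with rows first in case of ties. Then $\tau_c<s(a)$ exactly when column $c$ precedes row $a$. Give row $a$ the mass $u_a^2/2$ and column $c$ the mass $w_c^2/2$, so that the total mass is one. For $i=1,\dots,j-1$, mark the label at which the cumulative mass first reaches $i/j$. Each maximal run of unmarked labels has mass at most $1/j$.

Let $N'$ keep the entries of $N$ whose row and column lie in the same run. It is block diagonal after reordering. Each block has norm at most $\|u_{\rm run}\|\|w_{\rm run}\|\le1/j$, so $\|N'\|_2\le1/j$.

Now group the columns by the first marked label at or after them. In the group of a mark $z$, the matrix $N-N'$ has entries $u_aw_c$ in the rows at or after $z$, and zeros in the other rows. This part has rank at most one. Columns with no such mark vanish in $N-N'$. Hence $\mathrm{rank}(N-N')\le j-1$, and $\sigma_j(N)\le\|N'\|_2\le1/j$.
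\end{proof}

\begin{lemma}\label{lem:dyadic}
Let $y^0,\dots,y^{N-1}\in\R^{\I}$ satisfy $\|y^b-y^a\|^2\le\sum_{a\le r<b}\tau_r$ for all $a<b$, where $\tau_r\ge0$. If $\I_0,\dots,\I_{N-1}\subseteq\I$ are disjoint, then
\[
\Big(\sum_r\sum_{\ell\in\I_r}(y^r_\ell-y^0_\ell)^2\Big)^{1/2}\le\lceil\log_2N\rceil\Big(\sum_r\tau_r\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $r_q=2^q\lfloor r/2^q\rfloor$. Then $y^r-y^0=\sum_{0\le q<\lceil\log_2N\rceil}(y^{r_q}-y^{r_{q+1}})$. Fix $q$ and group the indices $r$ by the value $a=r_{q+1}$. Within a group, every nonzero term equals $y^{a+2^q}-y^a$. Since the sets $\I_r$ are disjoint, the squared entries selected from these terms sum to at most $\sum_{a\le r<a+2^q}\tau_r$. These intervals are disjoint for different groups, so level $q$ has norm at most $(\sum_r\tau_r)^{1/2}$. The triangle inequality over $q$ finishes the proof.
\end{proof}

\subsection{Quadratic manifolds}

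\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Let $U=\grad f(X)$ and $Y=JX$. Since $X^\top Y=J'$ is orthogonal, $Y$ has full column rank and its pseudoinverse satisfies $\|Y^+\|_2\le\|X\|_2$. The tangency condition $U^\top JX+X^\top JU=0$ reads $(Y^\top U)^\top=\epsilon Y^\top U$. Put $\Pi=YY^+$ and
\[
W=UY^++\epsilon\big((I-\Pi)UY^+\big)^\top .
\]
Then $WY=U$. Also $W^\top=\epsilon W$, because $\Pi UY^+=(Y^+)^\top(Y^\top U)Y^+$. The two terms of $W$ have orthogonal row spaces, so $\|W\|_F^2\le2\|X\|_2^2\|U\|_F^2$.

Expanding $W$ gives $U=\sum_\ell c_\ell Z_\ell X$ with $\|c\|^2\le\frac12\|W\|_F^2$. Therefore
\[
\|U\|_F^2=\ip{\nabla f(X)}U=\ip c{\vt(X)}\le\|X\|_2\|U\|_F\|\vt(X)\|.
\]
The remaining inequality on $\St(n,p)$ is \eqref{eq:bessel} with constant $2$, applied to $\vt_\ell(X)=\ip U{Z_\ell X}$.
\end{proof}

From now on we abbreviate $Z_{\ell_s}$ to $Z_s$.

\begin{proof}[Proof of Proposition~\ref{prop:sweep}]
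Write $X^s=Q^sX^0$, where $Q^0=I$ and $Q^{s+1}=\expm(t_sZ_s)Q^s$. We first bound the entrywise variation $V=\sum_s|Q^{s+1}-Q^s|$.

Put $P_s=|t_sZ_s|$ and $P=\sum_sP_s$. The supports are disjoint, so $\|P\|_F\le2\|t\|\le\frac12$. Define $\bar Q^0=I$ and $\bar Q^{s+1}=\expm(P_s)\bar Q^s$. By induction $|Q^s|\le\bar Q^s$, and hence
\[
|Q^{s+1}-Q^s|\le(\expm(P_s)-I)\bar Q^s=\bar Q^{s+1}-\bar Q^s .
\]
Each word in the letters $P_s$ occurs in the expansion of $\bar Q^S$ with coefficient at most one. Thus $V\le\bar Q^S-I\le\sum_{r\ge1}P^r$, and
\begin{equation}\label{eq:V}
\|V\|_F\le\frac{\|P\|_F}{1-\|P\|_F}\le4\|t\|\le1 .
\end{equation}
Since $|Q^s-I|\le V$, this proves (i). It also gives $\|Q^s\|_2\le2$.

For (ii), let $M=A(X^0)^\top$, so that the $s$-th entry of $d(A)$ is $\ip{M(Q^s-I)^\top}{Z_s}$. Let $s(a,b)$ be the unique $s$ with $[Z_s]_{ab}\ne0$, or zero if there is none. By Cauchy--Schwarz on each support,
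\[
\|d(A)\|^2\le4\sum_b\sum_a\big[M(Q^{s(a,b)}-I)^\top e_b\big]_a^2 .
\]
For each $b$, apply Lemma~\ref{lem:path} to the path $y^s=(Q^s-I)^\top e_b$, whose variation vector is row $b$ of $V$. Summing over $b$ gives $\|d(A)\|\le2\|M\|_\omega\|V\|_F$, and (ii) follows from \eqref{eq:V}.

For (iii), inequality \eqref{eq:rem} gives
\[
\ip A{X^{s+1}-X^s-t_sZ_sX^s}=\ip M{(\expm(t_sZ_s)-I-t_sZ_s)Q^s}\le5\|M\|_2t_s^2,
\]
and we sum over $s$.
\end{proof}

\subsection{Stiefel and Grassmann manifolds}

On $\St(n,p)$, the second derivative of $u\mapsto\ip A{\expm(uZ_s)X^s}$ is at most $\|A\|_2\|Z_s^2\|_*=2\|A\|_2$. So, for angles of any size,
\begin{equation}\label{eq:givens}
\ip A{X^{s+1}-X^s}\le t_s\ip A{Z_sX^s}+\|A\|_2t_s^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
If $\|t\|^2>p$, the claim follows from $\|X^S-X^0\|_F\le2\sqrt p$. Assume that $\|t\|^2\le p$. Cut the sweep into consecutive pieces, closing a piece as soon as its squared angles sum to more than $\frac1{16}$. There are at most $16p+1\le2^h$ pieces. Write $t_{[a,b)}=(t_a,\dots,t_{b-1})$. Let $\kappa\ge0$ be the least number such that
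\[
\|X^b-X^a\|_F\le\kappa\|t_{[a,b)}\|\qquad\text{for all endpoints $a<b$ of pieces.}
\]
It is finite, because $X^b=X^a$ whenever $t_{[a,b)}=0$. We bound the drift in terms of $\kappa$, and then $\kappa$ in terms of the drift.

Fix such $a<b$, and let $d_{[a,b)}(A)$ be the drift of the sweep from $X^a$ to $X^b$. For $a\le s<b$, let $\bar s$ be the start of the piece containing $s$, and split
\[
X^s-X^a=(X^s-X^{\bar s})+(X^{\bar s}-X^a).
\]
In each piece, the angles other than the last have norm at most $\frac14$. By Proposition~\ref{prop:sweep}(ii), \eqref{eq:matsaev} and $1+\ln p\le h$, the first terms contribute at most $8h\|A\|_2\|t_{[a,b)}\|$ to the norm of the drift. For the second terms, apply Lemma~\ref{lem:dyadic} to the vectors $(\ip A{Z_\ell X^{\bar s}})_{\ell\in\I}$, one for each piece, with $\I_r$ the indices visited in piece $r$. By \eqref{eq:bessel}, we may take $\tau_r$ to be $2\kappa^2\|A\|_2^2$ times the sum of the squared angles in that piece. Altogether,
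\begin{equation}\label{eq:boot}
\|d_{[a,b)}(A)\|\le h(8+\sqrt2\kappa)\|A\|_2\|t_{[a,b)}\| .
\end{equation}

Now take $A=-2X^a$. Then $\|X^b-X^a\|_F^2=\ip A{X^b-X^a}$, and $\ip A{Z_sX^a}=0$ by skew-symmetry. Summing \eqref{eq:givens} gives
\[
\|X^b-X^a\|_F^2\le\|t_{[a,b)}\|\,\|d_{[a,b)}(A)\|+2\|t_{[a,b)}\|^2 .
\]
By \eqref{eq:boot} and the minimality of $\kappa$, we get $\kappa^2\le2+16h+2\sqrt2h\kappa$. Since $h\ge5$, this forces $\kappa\le4h$. Finally $h(8+4\sqrt2h)\le8h^2$, so \eqref{eq:boot} gives the drift bound.
\end{proof}

\subsection{Manifolds with constant bases}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Consider one move with angle $u$. Let $x_e$ be the affected entries, and let $b_e=\pm1$ be the corresponding entries of $B_\ell$. The move preserves the prescribed sums of the block, so it has the form $X\mapsto X+\psi B_\ell$. The rescaling preserves $\sum_eb_e\ln x_e$, and therefore
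\[
\sum_eb_e\ln(1+\psi b_e/x_e)=u\sum_e1/x_e .
\]
The left side vanishes at $\psi=0$ and has derivative $\sum_e1/(x_e+\psi b_e)>0$. For $|\psi|\le\frac12\min_ex_e$, this derivative is between $\frac23$ and $2$ times $\sum_e1/x_e$. So if $|u|\le\frac13\min_ex_e$, then $\psi=cu$ with $c\in[\frac12,\frac32]$.

Each entry is affected by at most four moves of the sweep. By induction, all entries stay at least $\frac12\min_{a,b}[X^0]_{ab}$, and the preceding estimate applies to every move. Each move affects at most four entries, so Cauchy--Schwarz gives $\|X^S-X^0\|_F^2\le16\sum_sc_s^2t_s^2\le36\|t\|^2$.
\end{proof}

\section{Proofs for Section~\ref{sec:analysis}}

\subsection{Upper bounds}

Within an epoch we drop the subscript $k$. We write $G=\nabla f(X^0)$, $\Gamma=\|G(X^0)^\top\|_\omega$, $t_s=-\eta\theta_s$ and $g=(\vt_{\ell_s}(X^0))_{s<S}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
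For RCDlin we have $t=-\eta(g+d(G))$. Inequality \eqref{eq:descent} follows once we show that
\begin{equation}\label{eq:two}
\eta\|g\|\le\tfrac32\|t\|\qquad\text{and}\qquad f(X^S)-f(X^0)\le-\frac{\|t\|^2}{2\eta}.
\end{equation}

Assume the first stepsize condition, so that $8\eta\Gamma\le\frac12$ and $\eta\|g\|\le\frac1{16}$. We show by induction on $r$ that $\|t_{[0,r)}\|\le\frac14$, the case $r=0$ being trivial. Suppose this holds for some $r<S$. Apply Proposition~\ref{prop:sweep}(ii) to the first $r+1$ moves, with the last angle replaced by zero. This gives
\[
\|t_{[0,r+1)}+\eta g_{[0,r+1)}\|\le8\eta\Gamma\|t_{[0,r)}\|\le\tfrac12\|t_{[0,r)}\|.
\]
Hence $\|t_{[0,r+1)}\|\le\frac1{16}+\frac18\le\frac14$, which completes the induction. The last step also gives $\|t+\eta g\|\le\frac12\|t\|$, and thus the first part of \eqref{eq:two}. By Assumption~\ref{ass} and Proposition~\ref{prop:sweep}(i) and (iii),
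\[
f(X^S)-f(X^0)\le\Big(-\frac1\eta+5\Gamma+8L\|X^0\|_2^2\Big)\|t\|^2\le-\frac{\|t\|^2}{2\eta}.
\]

Now assume the second stepsize condition. By \eqref{eq:givens} and Proposition~\ref{prop:long},
\[
f(X^S)-f(X^0)\le\Big(-\frac1\eta+\gamma+8h^2L\Big)\|t\|^2\le-\frac{\|t\|^2}{2\eta}.
\]
If $\|t\|^2\le p$, then $\|t+\eta g\|\le8\eta h^2\gamma\|t\|\le\frac12\|t\|$. Otherwise \eqref{eq:bessel} gives $\eta\|g\|\le\eta\gamma\sqrt{2p}\le\|t\|$. In both cases \eqref{eq:two} holds.

Summing \eqref{eq:descent} over the epochs with $\I_k=\I$ proves (a) and (c). For (b), let $x=\min_{k<K}\|\vt(X_k)\|$. The function $u\mapsto u^2/(\Lambda+u)$ is increasing on $[0,\infty)$, so summation gives $x^2\le72(\Lambda+x)\Delta_0/K$. The cases $x\le\Lambda$ and $x>\Lambda$ yield the two terms of (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
We condition on the start of the epoch. Put $y^s=(\ip G{Z_\ell X^s})_{\ell\in\I}$, so that $y^0=\vt(X^0)$, and define
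\[
D_s=\|X^s-X^0\|_F^2,\qquad D=\max_{s\le S}\E D_s,\qquad\Sigma=\sum_{s<S}\E\|y^s\|^2 .
\]
Every angle satisfies $|t_s|\le2\eta\gamma R\le\frac14$. By \eqref{eq:rem}, $X^{s+1}-X^s=t_sZ_sX^s+N_s$ with $\|N_s\|_*\le\frac52Rt_s^2$. In particular $\|X^{s+1}-X^s\|_F^2\le7R^2t_s^2$. Since $\|X^s-X^0\|_2\le2R$, we obtain
\[
D_{s+1}\le D_s+2t_s\ip{X^s-X^0}{Z_sX^s}+17R^2t_s^2 .
\]
Average over $\ell_s$. The mean of $t_s^2$ is $\eta^2\|y^s\|^2/m$. By \eqref{eq:bessel}, the mean of the middle term is at most $4\eta R\|y^s\|\sqrt{D_s}/m$. Summing over $s$ and using Cauchy--Schwarz,
\[
D\le\frac{4\eta R}m\sqrt{S\Sigma D}+\frac{17R^2\eta^2\Sigma}m\le\frac D2+\frac{25\beta R^2\eta^2\Sigma}m .
\]
Thus $D\le50\beta R^2\eta^2\Sigma/m$. Assumption~\ref{ass} and $\ip G{N_s}\le\frac52\gamma Rt_s^2$ now give
\[
\E f(X^S)-f(X^0)\le-\frac{\eta\Sigma}m\Big(1-\frac52\eta\gamma R-25\beta\eta LR^2\Big)\le-\frac{\eta\Sigma}{2m}.
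\]
By \eqref{eq:bessel}, $\|y^s-y^0\|\le2\gamma\sqrt{D_s}$. Minkowski's inequality then gives
\[
\sqrt S\|y^0\|\le\sqrt\Sigma+2\gamma\sqrt{SD}\le\big(1+2\sqrt{50}\,\beta\eta\gamma R\big)\sqrt\Sigma\le\sqrt{2\Sigma}.
\]
So the expected decrease in an epoch is at least $\eta S\|\vt(X^0)\|^2/(4m)$. Summing over the epochs proves the theorem, because $\beta m/S=\max\{1,m/S\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rcd}]
Suppose that $\|t_{[0,r)}\|\le\frac14$ for some $r<S$. Proposition~\ref{prop:sweep}(i) gives $\|X^b-X^a\|_F\le4R\|t_{[a,b)}\|$ for $a<b\le r$. Apply Lemma~\ref{lem:dyadic} to $y^s=\vt(X^s)$ and $\I_s=\{\ell_s\}$, for $s\le r$. This yields
\[
\|t_{[0,r+1)}+\eta g_{[0,r+1)}\|\le4\eta\Lambda'\|t_{[0,r)}\|\le\tfrac12\|t_{[0,r)}\| .
\]
The induction in the proof of Theorem~\ref{thm:main} now gives $\|t\|\le\frac14$, $\|\theta-g\|\le4\Lambda'\|t\|$ and $\eta\|g\|\le\frac32\|t\|$. By Proposition~\ref{prop:sweep}(ii),
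\[
\sum_st_s\ip G{Z_sX^s}=\ip t{\theta}+\ip t{g-\theta+d(G)}\le\Big(-\frac1\eta+4\Lambda'+8\Gamma\Big)\|t\|^2 .
\]
With parts (i) and (iii) of that proposition, we get
\[
f(X^S)-f(X^0)\le\Big(-\frac1\eta+4\Lambda'+13\Gamma+8L\|X^0\|_2^2\Big)\|t\|^2\le-\frac{\|t\|^2}{2\eta}.
\]
Hence \eqref{eq:two} and \eqref{eq:descent} hold, and we sum over the epochs.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $f$ depends only on the first $q$ columns of $X$, then the iterates of those columns, the vector $\vt$ and the minimum of $f$ are the same as on $\St(n,q)$. We may therefore construct examples on $\St(n,q)$ for any $q\le p$. In each example we fix $K$ and $f$, let $X_0$ tend to a minimizer, and compute the limit of $\|\vt(X_k)\|^2/\Delta_0$ for $k<K$. The stepsizes then tend to $\eta_0=\eta(0)$.

\emph{Step 1: the terms $L$ and $\gamma_1$.}
Take $q=1$, $\lambda=\max\{L,\gamma_1\}$ and $0<\mu\le\lambda$. If $\lambda=\gamma_1$, let $f(x)=-\mu x_1$. Otherwise let $f(x)=\psi(x_2)$, where $\psi(0)=0$ and $\psi'(u)$ is $\mu u$ clipped to $[-\gamma_1,\gamma_1]$. In both cases $f\in\mathcal C$, and $e_1$ is a minimizer.

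On the circle $x=(\cos\varphi,\sin\varphi,0,\dots,0)$, only the pair $(1,2)$ moves the point. Both algorithms therefore perform gradient descent in $\varphi$. As a function of $\varphi$, the objective is smooth near zero with second derivative $\mu$ there. As $\varphi_0\to0$,
\[
\|\vt(X_k)\|^2/\Delta_0\to2\mu(1-\eta_0\mu)^{2k}.
\]
Choose $\mu=\lambda$ if $\eta_0\lambda\ge2$, and $\mu=\lambda/(4K)$ otherwise. Either way, the limit is at least $\lambda/(8K)$ for all $k<K$. If $p\le4$, then $\Lambda\le4\lambda$ and we are done.

\emph{Step 2: reduction to a linear iteration.}
Let $p\ge5$, $r=\lfloor(p-1)/4\rfloor$ and $q=4r<n$. Relabel the first $q$ rows so that the pairs $(i,q+1)$, $i\le q$, are visited in increasing order of $i$. This is harmless, since an update does not depend on the sign of $Z_\ell$. For a positive definite $A\in\R^{q\times q}$, put
\[
X_*=\begin{bmatrix}I_q\\0\end{bmatrix},\qquad f(X)=-\ip{X_*A}X .
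\]
The objective is linear, so RCD and RCDlin coincide. On $\St(n,q)$ we have
\[
f(X)-f(X_*)=\tfrac12\mathrm{tr}\big((X-X_*)A(X-X_*)^\top\big).
\]
For $z\in\R^q$, the matrix $e_{q+1}z^\top$ is tangent at $X_*$. At a point $X=X_*+\delta e_{q+1}z^\top+o(\delta)$, we have $\vt_{(i,q+1)}(X)=-\delta[Az]_i+o(\delta)$ for $i\le q$, and all other coordinate derivatives are $o(\delta)$. Since $Z_{(i,q+1)}X_*=-e_{q+1}e_i^\top$, the move $(i,q+1)$ replaces $z$ by $z-\eta_0[Az]_ie_i$. All other moves leave $z$ unchanged.

Let $T(A)$ be the strictly lower triangular part of $A$. To first order in $\delta$, an epoch acts by
\begin{equation}\label{eq:linear}
z_{k+1}=z_k-\big(I/\eta_0+T(A)\big)^{-1}Az_k,\qquad\text{and}\qquad\lim_{\delta\to0}\frac{\|\vt(X_k)\|^2}{\Delta_0}=\frac{2\|Az_k\|^2}{z_0^\top Az_0}.
\end{equation}

\emph{Step 3: the choice of $A$.}
For $j$ modulo $q$, let $\phi_j\in\mathbb C^q$ have entries $[\phi_j]_a=q^{-1/2}e^{2\pi\mathrm ia(r+j)/q}$. These vectors are orthonormal, and $\bar\phi_j=\phi_{2r-j}$. Set
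\[
\lambda_0=\lambda_{2r}=0,\qquad\lambda_j=\lambda_{2r-j}=\gamma_{2j}\quad(1\le j\le r),\qquad\lambda_j=\gamma_p/2\quad(2r<j<4r).
\]
The matrix $A_0=\sum_j\lambda_j\phi_j\phi_j^*$ is real, symmetric and has constant diagonal. Let $\Pi$ be the orthogonal projection onto its kernel, which is spanned by $\phi_0$ and $\bar\phi_0$. We use $A=A_\mu:=A_0+\mu\Pi$ with $0<\mu\le\gamma_p/2$. Its smallest eigenvalue is $\mu$. Its $j$-th largest eigenvalue is at most $\gamma_j$, so $f\in\mathcal C$.

For $\zeta=e^{2\pi\mathrm ij/q}\ne1$ we have $\sum_{1\le b<a\le q}\zeta^{a-b}=q\zeta/(1-\zeta)$, which has imaginary part $\frac q2\cot(\pi j/q)$. Pair $j$ with $q-j$, and use $\cot(\pi j/q)\ge q/(4j)$ for $j\le r$. This gives
\[
\nu:=\mathrm{Im}\,\phi_0^*T(A_0)\phi_0=\frac1{2q}\sum_{j=1}^{2r-1}\Big(\lambda_j-\frac{\gamma_p}2\Big)\cot\frac{\pi j}q\ \ge\ \frac1{16}\sum_{j=1}^r\frac{\gamma_{2j}}j .
\]
Since $p\le4r+4<e(2r+1)$,
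\begin{equation}\label{eq:nu}
\sum_{j=2}^p\frac{\gamma_j}j\le\sum_{j=1}^r\frac{\gamma_{2j}}j+\gamma_2\ln\frac p{2r+1}\le2\sum_{j=1}^r\frac{\gamma_{2j}}j\le32\nu .
\end{equation}

\emph{Step 4: a slow trajectory.}
Put $F_\mu=I/\eta_0+T(A_\mu)$ and $W_\mu=\mu A_\mu^{-1}F_\mu=(\Pi+\mu A_0^+)F_\mu$. The last expression is polynomial in $\mu$, with $W_0=\Pi F_0$. The symmetric part of $F_0$ is $A_0/2$ plus a multiple of $I$. As $\phi_0^\top\phi_0=0$ and $A_0\phi_0=0$, it follows that $\phi_0^\top F_0\phi_0=0$. Hence
\[
W_0\phi_0=\alpha\phi_0,\qquad\alpha=\phi_0^*F_0\phi_0,\qquad\mathrm{Im}\,\alpha=\nu>0 .
\]
The matrix $W_0$ is real and has rank at most two, so the nonreal eigenvalue $\alpha$ is simple. For small $\mu$, the matrix $W_\mu$ therefore has an eigenvalue $\alpha_\mu=\alpha+O(\mu)$ with an eigenvector $v=\phi_0+O(\mu)$. The implied constants do not depend on $K$.

We have $F_\mu^{-1}A_\mu v=(\mu/\alpha_\mu)v$. Thus $z_k=\mathrm{Re}(\xi^kv)$, with $\xi=1-\mu/\alpha_\mu$, solves the recursion in \eqref{eq:linear}. Take $\mu=\nu/(4K)$. For large $K$ we have $|\alpha_\mu|\ge\nu/2$, so $|\xi|\ge1-1/(2K)$ and $|\xi|^k\ge\frac12$ for $k<K$.

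For every real $\varphi$, the vector $\mathrm{Re}(e^{\mathrm i\varphi}\phi_0)$ lies in the kernel of $A_0$ and has squared norm $\frac12$. Hence $z_k^\top A_\mu z_k=|\xi|^{2k}(\mu/2+O(\mu^2))$, uniformly in $k$. Using $\|A_\mu z\|^2\ge\mu z^\top A_\mu z$, the limit in \eqref{eq:linear} is at least
\[
2\mu|\xi|^{2k}\big(1-O(\mu)\big)\ge\frac{\nu}{8K}\big(1-O(1/K)\big)\qquad(k<K).
\]

By \eqref{eq:nu}, $\Lambda\le34\max\{L,\gamma_1,\nu\}$. One of the two constructions therefore has limit at least $(1-O(1/K))\Lambda/(272K)$ for all $k<K$. This exceeds $\Lambda/(300K)$ for large $K$. Choosing $X_0$ close enough to the minimizer completes the proof.
\end{proof}

\end{document}
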